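# A Short Convergence Proof for the Interior Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of Setiono's global convergence theorem for the interior proximal point algorithm is given. As in the original proof, the linear program is normalized to lie in a simplex, the starting point is strictly feasible, the steps come from a line search, the proximal parameter is bounded, and the barrier parameter decreases to a positive limit. The proof rests on one identity. It gives the decrease of the barrier function, shows that the logarithms of the iterates form a Cauchy sequence, and in the limit yields both conclusions of the theorem. Once the barrier parameter is constant, the same identity gives an explicit linear rate, with no rank assumption and no smallness condition on the proximal parameter.

## 1 Introduction

The Interior Proximal Point (IPP) algorithm of [Setiono, 1990] adds a multiple of the identity to the Hessian in the Newton barrier method of [Gill et al, 1986]. Its convergence theory concerns the linear program

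$$\min\ cx \quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n \mid Ax=0,\ ex=n,\ x\ge 0\}, \tag{1}$$

where $e$ is the vector of ones, and the barrier problem

$$\min\ \bar f(x):=cx-\bar\gamma\sum_{j=1}^n\log x_j \quad\text{subject to}\quad x\in S_+:=\{x\in S\mid x>0\}, \tag{2}$$

where $\bar\gamma>0$. The main result, Theorem 8 of [Setiono, 1990], says that the iterates reach or converge to the solution of (2), and that this point is within $n\bar\gamma$ of optimal for (1). Its proof uses five lemmas and a corollary. It involves linear programming duality, a power series estimate, a case distinction on an ellipsoid, and a second case distinction on accumulation points of the step sizes.

Two general methods can also be adapted to this theorem. The theory of gradient related directions [Bertsekas, 1999, Section 1.2] requires one to confine the iterates to a compact subset of the open orthant and bound the scaling matrices there. One then proves that accumulation points are stationary and appeals to uniqueness. The theory of self-concordance [Nesterov & Nemirovskii, 1994] obtains an explicit decrease by integrating a differential inequality. The closest results of this kind are Theorems 5.1 and 5.3 of [Gao & Goldfarb, 2016], which also need uniform bounds on the scaling matrices and on the Hessian over a level set. Both routes treat a fixed objective and leave the bound $n\bar\gamma$ to a separate argument. A longer analysis, for nonlinear constraints and adaptive regularization, is in [Hamad & Hinder, 2026].

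The proof below uses no level sets, eigenvalue bounds or subsequences, and it does not assume that (2) has a solution. We write the Newton equation as an identity with one weight for each coordinate. A single trial step shows that the weights tend to $\bar\gamma$. Adding the identities of two iterates then shows that their coordinate ratios tend to one. This gives the convergence of the whole sequence and the positivity of its limit together.

The ingredients are classical. The weights are the products of the primal variables with the usual dual slack estimates of the barrier method [Gill et al, 1986]. The trial step is a variant of the damped Newton step of [Nesterov & Nemirovskii, 1994]. Adding two identities expresses the orthogonality of primal and dual differences, familiar from the theory of weighted centers [Roos et al, 1997]. The use of $\sum_j\log x_j\le0$ to absorb changes in the barrier parameter is taken from [Setiono, 1990]. Our contribution is the way these are combined, in particular the use of orthogonality as a Cauchy criterion. No cited result is used in the proofs.

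Section 2 recalls the algorithm. Section 3 proves the main theorem and then the linear rate. Section 4 is a summary.

## 2 Statement of the algorithm

The parameters satisfy

$$0\le\alpha_k\le\alpha_0,\qquad \gamma_0\ge\gamma_1\ge\cdots,\qquad \gamma_k\to\bar\gamma>0. \tag{3}$$

The value $\bar\gamma$ may or may not be attained. Put $f_k(x):=cx-\gamma_k\sum_j\log x_j$, with value $+\infty$ if some $x_j=0$. The norm $\|\cdot\|$ is Euclidean.

**Algorithm IPP:**

- **Initialization.** Take any $x^0\in S_+$.

- **Iterations.** With $X:=\operatorname{diag}(x^k)$, let $d^k$ solve

$$\min_d\ (c-\gamma_kX^{-1}e)d+\tfrac12\,d(\alpha_kI+\gamma_kX^{-2})d\quad\text{subject to}\quad Ad=0,\ ed=0. \tag{4}$$

  Let $\lambda_{max}$ be the largest $\lambda\in[0,1]$ with $x^k+\lambda d^k\ge0$. Set $x^{k+1}:=x^k+\lambda_kd^k$, where

$$\lambda_k\in\arg\min_{0\le\lambda\le\lambda_{max}}\ f_{k+1}(x^k+\lambda d^k)+\alpha_k\lambda^2\|d^k\|^2. \tag{5}$$

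- **Termination.** Stop only if $\gamma_k=\bar\gamma$ and $x^{k+1}=x^k$.

The minimum in (5) is finite, so every iterate lies in $S_+$.

Rule (5) is the line search of Lemma 7 in [Setiono, 1990], under which Theorem 8 is proved there. That paper first describes the algorithm with the step $\eta\lambda_{max}$, $0<\eta<1$, which its proof does not cover. We return to that step in Remark 4. The original assumptions that $e\in S$, that $c\ne0$ and that $\alpha_k$ stays away from zero will not be needed.

## 3 Convergence of IPP

Recall that $\log t\le t-1$, with equality only at $t=1$. Applied to $1/(1+t)$, this gives

$$\psi(t):=t-\log(1+t)\le\frac{t^2}{1+t}\qquad(t>-1). \tag{6}$$

Define the relative step $y^k$ and the weights $w^k$ by

$$y^k_j:=d^k_j/x^k_j,\qquad w^k_j:=\gamma_k-\bigl(\gamma_k+\alpha_k(x^k_j)^2\bigr)y^k_j.$$

We drop the index $k$ when only one iteration is involved. The first lemma is the identity on which the rest depends.

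**Lemma 1** *For every $z\in S$,*

$$c(z-x^k)=\sum_{j=1}^n w^k_j\left(\frac{z_j}{x^k_j}-1\right). \tag{7}$$

**Proof**
The gradient of the objective of (4) at its minimizer $d$ has components $c_j-w_j/x_j$. It is orthogonal to the feasible subspace of (4), which contains $z-x$. □

The second lemma provides a trial step for the line search. Let $\phi(t):=t^2/(4+2t)$, which increases strictly from $0$ on $[0,\infty)$.

**Lemma 2** *Let $\lambda:=1/(2+\|y^k\|)$. Then $x^k+\lambda d^k\in S_+$ and*

$$f_k(x^k+\lambda d^k)+\alpha_k\lambda^2\|d^k\|^2\le f_k(x^k)-\gamma_k\,\phi(\|y^k\|).$$

**Proof**
We have $1+\lambda y_j\ge1-\lambda\|y\|=2\lambda>0$, so $x+\lambda d\in S_+$. For any step that stays in $S_+$, identity (7) with $z=x+\lambda d$ gives

$$f_k(x+\lambda d)-f_k(x)=-\alpha\lambda\|d\|^2-\gamma\lambda\|y\|^2+\gamma\sum_{j=1}^n\psi(\lambda y_j). \tag{8}$$

For our $\lambda$, inequality (6) gives $\psi(\lambda y_j)\le\lambda y_j^2/2$. Since $\lambda^2\le\lambda$ and $\lambda\|y\|^2/2=\phi(\|y\|)$, the claim follows. □

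We can now prove Theorem 8 of [Setiono, 1990].

**Theorem 3** *Let $\bar x$ solve (1). Algorithm IPP, with parameters (3) and line search (5), either terminates at or converges to a point $x^*$ which is the unique solution of (2), and $cx^*\le c\bar x+n\bar\gamma$.*

**Proof**
On $S_+$ we have $\sum_j\log x_j\le\sum_j(x_j-1)=0$, and hence $c\bar x\le f_{k+1}\le f_k$. The step of Lemma 2 is admissible in (5). Therefore

$$c\bar x\le f_{k+1}(x^{k+1})\le f_k(x^k)-\bar\gamma\,\phi(\|y^k\|). \tag{9}$$

Suppose first that the algorithm runs forever. Summing (9) shows that $y^k\to0$. Since $0<x^k_j\le n$, it follows from (3) that $w^k\to\bar\gamma e$.

Let $0<\epsilon<1$, and take any $k,l$ so large that all $w^k_j$ and $w^l_j$ are within $\epsilon\bar\gamma$ of $\bar\gamma$. Put $r_j:=x^l_j/x^k_j$. Adding (7) at iteration $k$ with $z=x^l$ to (7) at iteration $l$ with $z=x^k$ gives

$$\sum_{j=1}^n\bigl(w^k_jr_j+w^l_jr_j^{-1}\bigr)=\sum_{j=1}^n\bigl(w^k_j+w^l_j\bigr).$$

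Thus $(1-\epsilon)\sum_j(r_j+r_j^{-1})\le2n(1+\epsilon)$. Since $s^2\le2\cosh s-2$ for all real $s$,

$$\sum_{j=1}^n\bigl(\log x^l_j-\log x^k_j\bigr)^2\le\sum_{j=1}^n\bigl(r_j+r_j^{-1}-2\bigr)\le\frac{4n\epsilon}{1-\epsilon}.$$

So each $\{\log x^k_j\}$ is a Cauchy sequence, and $x^k$ converges to some $x^*\in S_+$. In the limit, (7) becomes

$$c(z-x^*)=\bar\gamma\sum_{j=1}^n\left(\frac{z_j}{x^*_j}-1\right)\qquad\text{for all } z\in S. \tag{10}$$

If instead the algorithm stops at iteration $k$, then $f_{k+1}(x^{k+1})=f_k(x^k)$, so (9) forces $y^k=0$. In this case (7) is already (10), with $x^*=x^k$.

For $z\in S_+$ with $z\neq x^*$, the right side of (10) exceeds $\bar\gamma\sum_j\log(z_j/x^*_j)$, which says that $\bar f(z)>\bar f(x^*)$. For $z=\bar x$, the right side is at least $-n\bar\gamma$, which says that $cx^*\le c\bar x+n\bar\gamma$. □

The main theorem is now proved. The remainder of this section gives two further consequences of the same computation.

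**Remark 4** Theorem 3 also holds for the step $\lambda_k=\eta\lambda_{max}$ when $0<\eta\le0.79$. For these $\eta$, the number $\theta:=2+\eta^{-1}\log(1-\eta)$ lies in $(0,1)$. The step satisfies

$$\lambda_ky_j\ge-\eta,\qquad \frac{\eta}{1+\|y\|}\le\lambda_k\le\eta.$$

The ratio $\psi(t)/t^2=\int_0^1 s(1+st)^{-1}ds$ decreases in $t$ and equals $(1-\theta)/\eta$ at $t=-\eta$. Hence $\psi(\lambda_ky_j)\le(1-\theta)\lambda_ky_j^2$. By (8), inequality (9) holds with $\theta\eta t^2/(1+t)$ in place of $\phi(t)$, and the rest of the proof is unchanged. We make no claim for larger $\eta$.

Theorem 10 of [Setiono, 1990] gives a local linear rate when the barrier parameter has reached $\bar\gamma$ and unit steps are taken near $x^*$. It assumes linearly independent constraints and a sufficiently small proximal parameter, and it relies on [Garcia Palomares & Mangasarian, 1976]. The next theorem removes these two assumptions. It follows the usual pattern of comparing both the decrease and the remaining gap with the size of the Newton step. The threshold $1/48$, and the idea of using it to bound the step, come from Lemma 9 of [Setiono, 1990].

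**Theorem 5** *Assume (3), with $\gamma_k=\bar\gamma$ for all $k\ge K$. Let $x^*$ be the solution of (2), and put*

$$\Delta_k:=\frac{\bar f(x^k)-\bar f(x^*)}{\bar\gamma},\qquad\kappa:=1+\frac{\alpha_0n^2}{\bar\gamma}.$$

*Let the steps be chosen by (5), except that $\lambda_k=1$ may be used whenever $k\ge K$ and $\Delta_k\le1/48$. Then the iterates stay in $S_+$, and for $k\ge K$,*

$$\Delta_{k+1}\le\Delta_k-\frac{\min\{\Delta_k,1/2\}}{10\kappa^2},\qquad\|x^k-x^*\|^2\le2n^2\Delta_k. \tag{11}$$

*In particular, the algorithm terminates at $x^*$ or converges to it R-linearly.*

**Proof**
By Theorem 3 and its proof, $x^*$ exists and satisfies (10). Fix $k\ge K$ with $x^k\in S_+$. We first show that $x^{k+1}\in S_+$ and

$$\Delta_{k+1}\le\Delta_k-\phi(\|y\|). \tag{12}$$

For a line search step this is (9). For a unit step, Lemma 2 and the optimality of $x^*$ give

$$\phi(\|y\|)\le\Delta_k\le 1/48<1/42=\phi(1/3).$$

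So $\|y\|<1/3$ and $x+d\in S_+$. Moreover $\psi(y_j)=\int_0^{y_j}s(1+s)^{-1}ds\le\frac34y_j^2$. Now (8) with $\lambda=1$ gives $\Delta_{k+1}\le\Delta_k-\|y\|^2/4$, which implies (12).

Next we bound $\|y\|$ from below. Write $w_j=\bar\gamma(1-p_j)$, so that $\|p\|\le\kappa\|y\|$, and put $r_j:=x_j^*/x_j$. If $\|p\|\le1/2$, then $\log r_j\le(1-p_j)r_j-1-\log(1-p_j)$. Using (7) with $z=x^*$ and then (6), we get

$$\Delta_k=\sum_{j=1}^n\bigl[\log r_j-(1-p_j)(r_j-1)\bigr]\le\sum_{j=1}^n\psi(-p_j)\le2\|p\|^2.$$

Thus $2\|p\|^2\ge m:=\min\{\Delta_k,1/2\}$, whatever the size of $p$. It follows that $\|y\|\ge\tau:=\kappa^{-1}\sqrt{m/2}$. Since $\tau\le1/2$, we have

$$\phi(\|y\|)\ge\phi(\tau)\ge\frac{\tau^2}{5}=\frac{m}{10\kappa^2}.$$

Together with (12), this proves the first inequality in (11).

Finally, (10) gives $\Delta_k=\sum_j\psi(x^k_j/x^*_j-1)$. As a function of $t=x^k_j\in(0,n]$, the $j$th term and its derivative vanish at $x^*_j$, and its second derivative is $t^{-2}\ge n^{-2}$. The term is therefore at least $(x^k_j-x^*_j)^2/(2n^2)$, which proves the second inequality. □

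The last formula for $\Delta_k$ also shows that $\Delta_k=(\frac12+o(1))\sum_j(x^k_j/x^*_j-1)^2$. So the convergence is eventually Q-linear in the norm $v\mapsto\|\operatorname{diag}(x^*)^{-1}v\|$.

## 4 Summary

The global convergence of IPP with line search follows from three uses of identity (7). At a trial point it shows that the weights tend to $\bar\gamma$. Between two iterates it shows that the sequence converges to a positive point. In the limit it shows that this point solves the barrier problem and is within $n\bar\gamma$ of optimal for the linear program. When the barrier parameter is eventually constant, evaluating the identity at the solution also gives an explicit linear rate.
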